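\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\ttil}{\widetilde{\Theta}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Minimax-Optimal Adaptive Calibration\\ in Non-Stationary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

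\begin{abstract}
Over $T$ rounds, the optimal $\ell_1$ calibration error is about $\sqrt T$ for i.i.d.\ outcomes and about $T^{\gamma}$ for adversarial ones, where the exponent $\gamma\in(0.580,0.608)$ was characterized recently. Between these extremes, Liu, Luo and Ratliff obtained $\otil(\min\{\sqrt T+(TC)^{1/3},\sqrt{WT}\})$ when the mean outcomes have $W$ constant segments and total deviation $C$ from their median. We determine the optimal rate for every $(T,W,C)$ up to logarithmic factors, in terms of the sign preservation game. A single forecaster attains it without knowing $W$ or $C$, and the matching lower bound uses a fixed sequence of means. As a function of $C$ alone, the rate is $\ttil(\sqrt T+T^{1-\gamma}C^{2\gamma-1})$, which is $\otil(\sqrt T+T^{0.392}C^{0.216})$. We improve the earlier bound by a power of $T$ whenever that bound exceeds $\sqrt T$ by a power of $T$. The forecaster can be run in polynomial time at the cost of a factor $T^{o(1)}$.
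\end{abstract}

\section{Introduction}\label{sec:intro}

A forecaster is calibrated if, for each value $p$, the event occurs on about a $p$ fraction of the rounds on which $p$ was announced \citep{dawid}. Randomization makes this possible on every outcome sequence \citep{fv}, but the speed depends on the sequence. The optimal cumulative $\ell_1$ error $\Cal_1$ grows like $\sqrt T$ on i.i.d.\ data. Against an adversary it grows like $T^{\gamma}$ \citep{noarov,zou}, with $0.58008<\gamma<0.60791$ \citep{noarov}.

\citet{llr} studied the environments in between. Suppose the mean outcomes consist of $W$ constant segments and deviate from their median by $C$ in total. Their main result for $\Cal_1$ is a forecaster that knows neither quantity and guarantees
\begin{equation}\label{eq:old}
\Cal_1=\otil(U),\qquad U:=\min\big\{\sqrt T+(TC)^{1/3},\ \sqrt{WT}\big\}.
\end{equation}
They left lower bounds in terms of $C$ and $W$ open. We now know that \eqref{eq:old} is loose at $C=W=T$, where it gives $T^{2/3}$. However, the worst-case results only cap it at $T^\gamma$, and they do not say whether it is loose below the cap. So we ask: \emph{what is the optimal calibration error at each level of non-stationarity, and can one forecaster attain it at all levels?}

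\paragraph{Contributions.}
We answer both parts up to logarithmic factors. Let $S(n,m)$ be the value of the sign preservation game with $n$ cells and $m$ requests (Section~\ref{sec:pre}), and define
\begin{equation}\label{eq:R}
R(T,W,C):=\max\big\{h\,S(n,m):\ m\le W,\ \ n-1\le h,\ \ mh^2\le T,\ \ (n-1)mh\le C\big\},
\end{equation}
where $n,m$ are positive integers and $h>0$. The constraints describe $m$ segments of length $h^2$ whose means lie on a grid of $n$ points with spacing $1/h$. Table~\ref{tab:main} compares our results with earlier ones.

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:upper} we give a forecaster with $\Cal_1=\otil(R(T,W,C))$ for the realized $W$ and $C$, even against an adaptive adversary. Inserting the trivial estimate $S(n,m)\le\min\{n,m\}$ recovers \eqref{eq:old}. A variant runs in polynomial time and loses a factor $T^{o(1)}$.

\item In Section~\ref{sec:lower} we show that every forecaster, even one that knows $W$ and $C$, has expected error $\Omega(R(T,W,C))$ on some fixed sequence of means with these parameters. This settles the lower bound question of \citet{llr} for $\Cal_1$.

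\item In Section~\ref{sec:rate} we evaluate the rate. With no restriction on $W$, it is $\ttil(\sqrt T+T^{1-\gamma}C^{2\gamma-1})$. This is polynomially smaller than both $(TC)^{1/3}$ and $T^\gamma$ for $C=T^{c}$ and every $c\in(\frac12,1)$. For example, at $C=T^{0.8}$ both earlier bounds exceed $T^{0.58}$, and ours is below $T^{0.565}$. The term $\sqrt{WT}$ also improves polynomially as soon as $W=T^{\Omega(1)}$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Bounds on $\Cal_1$. Here $\gamma\in(0.580,0.608)$ is the worst-case exponent.}\label{tab:main}
\smallskip
\begin{tabular}{lll}
\toprule
Reference & Bound & Environment\\
\midrule
folklore & $\ttil(\sqrt T)$ & i.i.d.\\
\citet{noarov} & $T^{\gamma\pm o(1)}$ & worst case\\
\citet{zou} & $\ttil(T^{\gamma})$ & worst case\\
\citet{llr,huang} & $\otil(\min\{\sqrt T+(TC)^{1/3},\sqrt{WT}\})$ & any $W,C$\\
\midrule
Theorems~\ref{thm:upper} and~\ref{thm:lower} & $\ttil(R(T,W,C))$ & any $W,C$\\
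Theorem~\ref{thm:rate} & $\ttil(\sqrt T+T^{1-\gamma}C^{2\gamma-1})$ & any $C$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
\citet{qv} introduced the sign preservation game to prove the first lower bound above $\sqrt T$. \citet{dagan} allowed cells to be reused, related the game to calibration in both directions, and went below $T^{2/3}$. Explicit exponents followed \citep{df,chen}, as did a polynomial-time forecaster \citep{zhang}. \citet{noarov} and \citet{zou} then showed that the game determines $\gamma$. These results concern the worst case. On the adaptive side, \citet{huang} also prove \eqref{eq:old}, as a special case of a multicalibration bound. The term $\sqrt{WT}$ originates in their paper.

\paragraph{Discussion of the closest techniques.}
We use several ideas from these papers, and prove each in the form we need. The weighted game, with its product and reflection constructions, is from \citet{noarov}; \citet{zou} has the dual form. The choice between placing a sign and passing to a finer scale, and the coloring by ages in Lemma~\ref{lem:batch}, are from \citet{zou}. Counters that track and repair observed residuals appear in \citet{chen} and \citet{zou}. Our proxy means come from randomized defensive forecasting \citep{vovk}; a similar step is used by \citet{hu}. That predictions far from the true mean are rare is the key observation of \citet{llr} and \citet{huang}, and our sorters adapt the dyadic refinement of the latter. The lower bound builds on the potential argument of \citet{qv} and \citet{dagan}.

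We add three steps. The first is an online partition of the rounds into classes on which $C$ limits the number of cells and $W$ limits the number of requests. The second is a comparison of the weighted and unweighted games, up to logarithmic factors, at every pair $(n,m)$. \citet{zou} uses a splitting argument for the one-parameter worst case; we must halve $\log n$ and $\log m$ at once, and do so with two cuts. The third is an adversary that reacts to expected residuals. It produces a fixed sequence of means and loses only a constant factor.

\section{Preliminaries}\label{sec:pre}

\textbf{Notations.} Let $[n]=\{1,\dots,n\}$ and $T\ge2$. Signs $\sigma\in\{+,-\}$ are identified with $\pm1$, so $\phi^{-}=1/\phi$. For a failure probability $\delta$, let $\iota\ge3$ be a sufficiently large integer of order $\log(T/\delta)$. The symbols $\otil$ and $\ttil$ hide fixed powers of $\iota$, or of $\log T$ when there is no $\delta$. A \emph{run} of a word is a maximal block of equal consecutive letters.

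\paragraph{Problem setup.}
In round $t\in[T]$, the environment has a hidden mean $q_t\in[0,1]$. Given the history $\calF_{t-1}$, the forecast $p_t\in[0,1]$ and the outcome $y_t\sim\mathrm{Ber}(q_t)$ are drawn independently, and $y_t$ is then revealed. The error is
\[
\Cal_1=\sum_{p}\Big|\sum_{t:\,p_t=p}(y_t-p)\Big|.
\]
Our upper bounds allow $q_t$ to depend on $\calF_{t-1}$, which includes the forecaster's past randomness. In our lower bound, $q_1,\dots,q_T$ are fixed in advance.

\paragraph{Non-stationarity measures.}
As in \citet{llr},
\[
C(q)=\min_{p\in[0,1]}\sum_{t=1}^T|q_t-p|,\qquad W(q)=1+\sum_{t=1}^{T-1}\Ind{q_t\ne q_{t+1}}.
\]

\paragraph{Two games.}
Position $i$ of a word $x$ over $[n]$ \emph{$\sigma$-survives} if $\sigma(x_j-x_i)>0$ for all $j>i$. A \emph{sign labeler} chooses $\sigma_i$ as a function of $x_1,\dots,x_i$. Its loss is the number of positions $i$ that $\sigma_i$-survive. Let $S(n,m)$ be the minimax loss over words of length at most $m$. This equals the value of the game with reuse of \citet{dagan} (Appendix~\ref{app:basic}).

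A \emph{weighted labeler} instead chooses $\phi_i>0$, and its loss is $\sum_\sigma\sum_{i\ \sigma\text{-survives}}\phi_i^{\sigma}$. Let $2Z(n,m)$ be its minimax loss. Both $S$ and $Z$ are nondecreasing in each argument, and
\begin{equation}\label{eq:basic}
1\le S\le\min\{n,m,2Z\},\qquad 1\le Z\le n,\qquad Z(n,1)=Z(1,m)=1.
\end{equation}
For positive integers $k,k'$ we also have
\begin{equation}\label{eq:sub}
S(kn,k'm)\le kk'S(n,m),\qquad Z(kn,k'm)\le kk'Z(n,m).
\end{equation}
Taking $n=m=1$ in \eqref{eq:R} shows $R\ge\sqrt T$.

\paragraph{Episodes and batches.}
Our forecaster visits the same cell many times and cannot afford one request per visit. A time interval is \emph{one-sided} for a letter $c$ if its letters are all at least $c$ or all at most $c$. Cut the visits to $c$ greedily into \emph{episodes}: a visit joins the current episode of $c$ if the interval from that episode's first visit to the present is one-sided for $c$, and otherwise it starts a new episode. Position $i$ is \emph{$\sigma$-open} if $\sigma(x_j-x_i)\ge0$ for all $j>i$. The next lemma says that only the number of episodes matters.

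\begin{lemma}\label{lem:batch}
Let some positions of a word of length at most $N$ be marked online. Suppose the marked letters lie in a known set of $n$ cells and the marked positions meet at most $k$ episodes, where $k\ge1$ is unknown. The marked positions can be partitioned online into batches, each contained in one episode and given a weight $\phi$ when it starts, so that for each $\sigma$,
\[
\sum_{\text{batches with a $\sigma$-open position}}\phi^\sigma=\order\big(\log^3(2N)\,Z(n,k)\big).
\]
\end{lemma}

\paragraph{From weights to signs.}
Our upper bound uses $Z$ and our lower bound uses $S$. The following lemmas connect the two.

\begin{lemma}\label{lem:prod}
$Z(nn',mm')\ge Z(n,m)Z(n',m')$, and $S(n^2,m^2)=\Omega\big(Z(n,m)^2/\log(2m)\big)$.
\end{lemma}

\begin{lemma}\label{lem:split}
If $n$ and $m$ are powers of two, then $Z(n^2,m^2)=\order\big(\log^8(2nm)\,Z(n,m)^2\big)$.
\end{lemma}

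\begin{corollary}\label{cor:ZS}
For all $n$ and $m$, $Z(n,m)=\order\big(\log^9(2nm)\,S(n,m)\big)$.
\end{corollary}

The proofs for this section are in Appendix~\ref{app:pre}.

\section{Achieving $\Cal_1=\otil(R(T,W,C))$}\label{sec:upper}

\paragraph{High-level idea.}
Suppose first that $q_t$ is visible. A forecast slightly below $q_t$ builds up a positive residual, which can be removed later if the mean moves further down. This is a plus in the sign game. Suppose also that the means stay in an interval of width $\Delta$ and change at most $W$ times. At resolution $\eps$, the game then has $\Delta/\eps$ cells and at most $W$ requests.

The real means are hidden and need not stay in a short interval. We therefore replace $q_t$ by a random proxy. The proxy can move in every round, even on i.i.d.\ data, so we sort the rounds into a few classes in which its range and its number of moves are both controlled. Algorithm~\ref{alg:main} combines the following parts.

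\begin{itemize}[leftmargin=*]
\item (\textbf{Cells and counters}) Let $d_{\min}$ be the largest power of two that is at most $T^{-1/2}$. A \emph{cell} is an interval $J=[jd,(j+1)d)\subseteq[0,2)$, with integer index $j$ and width $d$ a power of two in $[d_{\min},2]$. It has two \emph{counters}: $(J,+)$ with value $z=(j-1)d$, and $(J,-)$ with value $z=(j+2)d$. A counter's \emph{residual} $e$ is the sum of $y_t-z$ over the rounds that used it. The counter is \emph{repairable} at $\mu$ if $e>1$ and $\mu\le z-d$, or if $e<-1$ and $\mu\ge z+d$.

\item (\textbf{Proxy means}) The proxy $\mu_t\in\{0,\frac1T,\dots,1\}$ is drawn so that $y_t-\mu_t$ obeys the concentration bounds that we need from $y_t-q_t$. The rule is given in Lemma~\ref{lem:proxy}.

\item (\textbf{Sorters}) A \emph{sorter} with parameter $c\ge0$ works in periods. A cell of width $r$ is \emph{full} once it has received more than $2c/r+16\iota/r^2$ inputs in the current period. Each input goes to the widest cell that contains it and is not full; cells of width $d_{\min}$ are never full. If this would bring a seventh cell of one width into use, all counts are reset and the input starts a new period.

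\item (\textbf{Classes}) We run two sorters. The first starts with $c=1$ and doubles $c$ in each new period. It labels an input by its period and its cell. The second always has $c=0$. It gives the label $(r,j)$, $j\in[6]$, to an input that goes to the $j$-th cell of width $r$ used in the current period. This label does not record the period. A \emph{class} is a pair of labels.
\end{itemize}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Adaptive forecaster}\label{alg:main}
\textbf{Input}: horizon $T$, confidence $\delta\in(0,1)$.\;
\For{$t=1,\dots,T$}{
Draw the proxy $\mu_t$ as in Lemma~\ref{lem:proxy}.\;
\eIf{some counter is repairable at $\mu_t$}{
Choose the first such counter in a fixed order (a \emph{repair} round).\;
}{
Feed $\mu_t$ to both sorters to get its class (a \emph{regular} round). Let $\Delta$ be the width of its cell in the first sorter.\;
\For{each level $\eps=\Delta,\Delta/2,\dots,d_{\min}$}{
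Append $j=\lfloor\mu_t/\eps\rfloor$ to the word indexed by $(\text{class},\eps,j\bmod 4)$.\;
Let $\rho$ be the power of two such that this visit has rank in $[\rho,2\rho)$ within its episode. The first visit has rank $1$.\;
Get its weight $\phi$ from the copy of Lemma~\ref{lem:batch}, with $n=\Delta/\eps$, that marks the positions of this word with rank in $[\rho,2\rho)$.\;
The level \emph{accepts} with sign $s$ if $\phi^{s}\ge\max\{1,\eps\sqrt\rho\}$, preferring $+$ in a tie.\;
}
Choose $(J,s)$, where $J\ni\mu_t$ and $s$ come from the widest accepting level.\;
}
Predict the chosen counter's value $z$ clipped to $[0,1]$, and add $y_t-z$ to its residual.\;
}
\end{algorithm}

The level $d_{\min}$ always accepts, because $d_{\min}\sqrt\rho\le1$.

\begin{theorem}\label{thm:upper}
Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:main} has
\[
\Cal_1=\otil\big(R(T,W,C)\big),\qquad\text{where } W=W(q)\text{ and }C=C(q).
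\]
\end{theorem}

Taking $\delta=1/T$ gives the same bound in expectation for each fixed sequence $q$.

\paragraph{Proof sketch.}
Repairs remove a residual once the proxy moves past its counter in the appropriate direction. What remains is a drift of order $\eps$ per round and a noise term of order $\iota/\eps$ per counter. A batch that accepts pays at most $\rho\eps$ for drift, in one direction only. A batch that does not accept pays $\order(1/\eps)$ in both directions, for the noise of the next level. The acceptance rule makes either payment $\order(\phi^\sigma\min\{\rho\eps,\sqrt\rho\})$. Lemma~\ref{lem:batch} then bounds the error by polylogarithmically many terms $\min\{\rho\eps,\sqrt\rho\}Z(\Delta/\eps,k)$, where $k$ counts episodes of size at least $\rho$.

The sorters control these terms. A class with widths $\Delta$ and $r$ has $\otil(\min\{C/\Delta+1/\Delta^2,\,W/r^2\})$ rounds, and at most $W$ runs at each level $\eps\ge r$. At levels $\eps<r$ it may have many runs, but it is too short to contain more than $\otil(W)$ episodes of size $1/\eps^2$. These facts give the constraints in \eqref{eq:R}. Appendix~\ref{app:upper} has the full proof.

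\paragraph{Time complexity.}
Algorithm~\ref{alg:main} calls optimal weighted labelers, which we do not know how to compute efficiently. The proof of Lemma~\ref{lem:split} is constructive, and applying it recursively gives efficient substitutes.

\begin{theorem}\label{thm:eff}
A variant of Algorithm~\ref{alg:main} uses $\mathrm{poly}(T)$ arithmetic operations and exponentials per round. It satisfies Theorem~\ref{thm:upper} with an additional factor $T^{o(1)}$.
\end{theorem}

\section{Forcing $\Cal_1=\Omega(R(T,W,C))$}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For all $T$, $W\in[T]$, $C\in[0,T]$ and every forecaster, some fixed sequence $q$ with $W(q)\le W$ and $C(q)\le C$ has $\E[\Cal_1]\ge c_0R(T,W,C)$.
\end{theorem}

\paragraph{Proof sketch.}
Fix $(n,m,h)$ feasible in \eqref{eq:R}, and place $n$ means near $1/2$ with spacing of order $1/h$. We turn the forecaster into a sign labeler. On a request, we play the corresponding mean until one of two quantities reaches its next threshold: the expected positive residual at or below the requested cell, or the expected negative residual at or above it. Thresholds are $\Theta(h)$ apart, and the one reached determines the sign.

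Expected residuals are deterministic, so this labeler is deterministic and has a fixed worst-case word. By Jensen's inequality, the residual of a surviving sign persists. A potential argument shows that all requests together take at most $mh^2$ rounds. Hence the means have at most $m$ segments and deviation at most $(n-1)mh$. Appendix~\ref{app:lower} has the full proof.

\section{Achieving $\Cal_1=\otil(\sqrt T+T^{1-\gamma}C^{2\gamma-1})$}\label{sec:rate}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the minimax error is $\ttil(R)$. First note that $R=\order(U)$, with $U$ as in \eqref{eq:old}. Indeed, $hS(n,m)\le hm\le\sqrt{WT}$. Also $hS(1,m)\le\sqrt T$, and for $n\ge2$,
\[
hS(n,m)\le hn^{1/3}m^{2/3}=(mh^2\cdot nmh)^{1/3}\le(2TC)^{1/3}.
\]
When only $C$ is constrained, the rate has a closed form.

\begin{theorem}\label{thm:rate}
There is a constant $\gamma\in[\frac12,1]$ such that, for all $T$ and $C\in[0,T]$,
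\[
R(T,T,C)=\ttil\big(\sqrt T+T^{1-\gamma}C^{2\gamma-1}\big).
\]
\end{theorem}

The case $C=T$ identifies $\gamma$ as the minimax exponent against adaptive adversaries. \citet{noarov} proves that this exponent lies in $(0.58008,0.60791)$. Since $T^{1-\gamma}C^{2\gamma-1}=\sqrt T(C^2/T)^{\gamma-1/2}$, Algorithm~\ref{alg:main} has
\[
\Cal_1=\otil\big(\sqrt T+T^{0.392}C^{0.216}\big).
\]
Moreover, $C=\otil(\sqrt T)$ is necessary as well as sufficient for the i.i.d.\ rate $\otil(\sqrt T)$ when $W$ is unrestricted.

The dependence on $W$ involves boards with many more cells than requests. For these we quote \citet[Theorems~1 and~4]{zou}: the limit $b(a)=\lim_{n\to\infty}\log_nS(n,\lfloor n^a\rfloor)$ exists, and $a-b(a)\sim a\log2/\log(1/a)$ as $a\downarrow0$. In particular, $b(a)<a$ for all small $a>0$. Together with $\gamma<2/3$, this gives the following.

\begin{corollary}\label{cor:strict}
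For every $\eta>0$ there is $c>0$ such that $R(T,W,C)=\order_\eta(T^{-c}\,U)$ whenever $U\ge T^{1/2+\eta}$.
\end{corollary}

Both proofs are in Appendix~\ref{app:rate}. The two quoted results are used only to interpret the rate. Theorems~\ref{thm:upper}, \ref{thm:eff}, \ref{thm:lower} and~\ref{thm:rate} do not depend on them.

\section{Conclusion and Future Work}

The minimax $\ell_1$ calibration error with $W$ segments and deviation $C$ is $\ttil(R(T,W,C))$, and not knowing these parameters costs only logarithmic factors. Several questions remain. The exact growth of $S$, and with it the value of $\gamma$, is unknown. Our logarithmic factors are large, and our efficient variant is slower than the algorithms of \citet{llr}. Finally, we do not improve their bounds for $\ell_2$ and pseudo KL calibration.

\appendix

\section{Omitted Proofs in Section~\ref{sec:pre}}\label{app:pre}

\subsection{Basic Facts}\label{app:basic}

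In the game of \citet{dagan}, only empty cells may be requested. The labeler may erase pluses to the right of a request and minuses to its left, then writes a sign there, and pays for the signs left at the end. A sign labeler in our sense can play that game by erasing everything allowed, and the final board then consists of its surviving signs. Conversely, a labeler for that game can play ours by repeating the existing sign whenever an occupied cell is requested. Our surviving signs occupy distinct cells and remain on its board. So the two values agree.

For \eqref{eq:basic}, choosing $\sigma_i$ with $\phi_i^{\sigma_i}\ge1$ gives $S\le2Z$. The last position survives in both directions, so $S,Z\ge1$. Surviving positions have distinct letters, so $S\le\min\{n,m\}$, and the weights $\phi\equiv1$ lose at most $\min\{n,m\}+1$. A word may end at any position, so a labeler with loss at most $n+1$ always has $\phi+1/\phi\le n+1$. Optimal weighted labelers therefore exist by compactness.

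For \eqref{eq:sub}, split the cells into $k$ parts and time into $k'$ parts, and use a separate labeler on each of the $kk'$ subwords. A position that survives in a word survives in every subword containing it.

A run is never split between episodes, so a word has at most as many episodes as runs. We will often use the following fact.
\begin{equation}\label{eq:two}
\text{An interval that is one-sided for $c$ contains visits from at most two episodes of $c$.}
\end{equation}
Otherwise it would contain the first visits of two consecutive episodes, and the later visit would have joined the earlier episode. In particular, the $\sigma$-open visits to $c$ lie in at most two episodes.

\subsection{Proof of Lemma~\ref{lem:batch}}

For a position $i$, let $A_i^\sigma=i-i'$, where $i'$ is the last earlier position with $\sigma(x_{i'}-x_i)<0$, or $0$ if there is none. Give $i$ the color $(\lfloor\log_2A_i^+\rfloor,\lfloor\log_2A_i^-\rfloor)$. There are $\order(\log^2(2N))$ colors.

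Suppose $i<j$ have the same color and the same letter $c$, and $[i,j]$ is one-sided for $c$. By symmetry, assume its letters are at least $c$. Then $j-i=A_j^+-A_i^+<2^v$, where $v=\lfloor\log_2A_i^+\rfloor$. Any $l\in(i,j)$ with $x_l>c$ has $A_l^+\le l-i<2^v$, and so has a different color.

Now fix a color and consider the subword of marked positions of that color. The previous paragraph has two consequences. First, its positions in any one episode lie in a single run, so it has at most $k$ runs. Second, if one of its positions is $\sigma$-open in the original word, then no later run has the same letter. Hence that position's run $\sigma$-survives in the word of runs.

Feed the word of runs to optimal labelers for $(n,1),(n,2),(n,4),\dots$ in succession. Only budgets up to $\min\{k,N\}$ are reached, so the total loss is $\order(\log(2N)Z(n,k))$. Let a batch consist of the marked positions of one color in one episode, and give it the weight of its run. By \eqref{eq:two}, a run contains at most two batches with a $\sigma$-open position. Summing over colors completes the proof. \qed

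\subsection{Proof of Lemma~\ref{lem:prod}}

For a law $\pi$ on words and a nonempty prefix $v$, let $\alpha_v^\sigma$ be the probability that the word begins with $v$ and position $|v|$ $\sigma$-survives. The expected weighted loss is $\sum_v(\phi_v\alpha_v^++\alpha_v^-/\phi_v)$. It is convex in the weights and linear in $\pi$, which ranges over a compact simplex. The minimax theorem gives
\[
Z(n,m)=\max_\pi\sum_v\sqrt{\alpha_v^+\alpha_v^-}.
\]

Let $\pi$ and $\pi'$ be laws for $(n,m)$ and $(n',m')$, with masses $\alpha$ and $\beta$. Independently draw $x\sim\pi$ and $w^1,\dots,w^m\sim\pi'$. Replace each letter $x_i$ by the letters $(x_i,w^i_1),(x_i,w^i_2),\dots$, and order pairs lexicographically. This gives a word for $(nn',mm')$. Each of its positions corresponds to exactly one pair $(v,v')$, where $v$ is a prefix of $x$ and $v'$ is a prefix of $w^{|v|}$.

Fix $(v,v')$ and condition on $w^1,\dots,w^{|v|-1}$. This determines the labeler's answer at the corresponding position, should it occur. The position occurs and $\sigma$-survives with conditional probability at least $\alpha_v^\sigma\beta_{v'}^\sigma$. Therefore
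\[
Z(nn',mm')\ge\sum_{v,v'}\sqrt{\alpha_v^+\beta_{v'}^+\alpha_v^-\beta_{v'}^-},\qquad
S(nn',mm')\ge\sum_{v,v'}\min\{\alpha_v^+\beta_{v'}^+,\ \alpha_v^-\beta_{v'}^-\}.
\]
Taking optimal laws proves the first claim.

For the second, let $\pi$ be optimal and let $\pi'$ be its mirror image. Then
\[
S(n^2,m^2)\ge\sum_{v,v'}\min\{\alpha_v^+\alpha_{v'}^-,\ \alpha_v^-\alpha_{v'}^+\}.
\]
Write $g_v=\sqrt{\alpha_v^+\alpha_v^-}$ and discard prefixes with $g_v=0$. Since $\sum_v\max_\sigma\alpha_v^\sigma\le m$, the prefixes with $\alpha_v^+/\alpha_v^-\notin[1/(4m^2),4m^2]$ contribute at most $1/2\le Z(n,m)/2$ to $\sum_vg_v$. Split the others into $\order(\log(2m))$ groups according to $\lfloor\log_2(\alpha_v^+/\alpha_v^-)\rfloor$. For $v,v'$ in the same group, the minimum above is at least $g_vg_{v'}/\sqrt2$. The Cauchy--Schwarz inequality over the groups gives the claim. \qed

\subsection{Proofs of Lemma~\ref{lem:split} and Corollary~\ref{cor:ZS}}

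Write $n=2^a$ and $m=2^b$. The case $a=0$ is trivial, so let $a\ge1$. We build a weighted labeler for words $x$ over $[n^2]$ of length at most $m^2$.

For $0\le j\le2a$, let $x^j$ be the word obtained by replacing each letter by its dyadic block of $2^j$ cells. A $\sigma$-surviving position of $x$ is $\sigma$-open in every $x^j$. Let $\rho_j(i)$ be the largest number of visits to the block $x_i^j$ in an interval that ends at $i$ and is one-sided for that block. Call these visits the \emph{$j$-witnesses} of $i$. An interval that is one-sided for a block is one-sided for every block containing it, so $\rho_j(i)$ is nondecreasing in $j$. We record two facts.
\begin{enumerate}[label=(\roman*)]
\item Position $i$ is among the first $\rho_j(i)$ visits of its episode in $x^j$.
\item Suppose some positions each have at least $\rho$ $j$-witnesses, all within a set of size $M$. Then these positions meet at most $2M/\rho$ episodes of $x^j$. Indeed, pick one of the positions in each such episode. By \eqref{eq:two}, its witnesses lie in that episode or in the preceding episode of the same block, so no witness is counted more than twice.
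\end{enumerate}

\textbf{Choosing two cuts.}
Fix a position $i$. Put $u_j=\lfloor\log_2\rho_j(i)\rfloor$ for $0\le j<2a$, and set $u_{-1}=0$ and $u_{2a}=2b$. This sequence is nondecreasing. We claim that for some $j\in\{0,\dots,a\}$, the intervals
\[
I_j=[u_{j-1},u_j]\qquad\text{and}\qquad I_j'=[u_{j+a-1}-b,\ u_{j+a}-b]
\]
intersect. (This is a discrete form of L\'evy's chord theorem.) Suppose not. Consecutive intervals in each family share an endpoint, so $I_j'$ lies on the same side of $I_j$ for all $j$. If it lies above, then $j=0$ gives $u_{a-1}>b$ and $j=a$ gives $u_a<b$. If it lies below, then $j=0$ gives $u_a<b$ and $j=a$ gives $u_{a-1}>b$. Both contradict $u_{a-1}\le u_a$.

Give $i$ a \emph{type} $(j,u)$, with $u$ an integer in $I_j\cap I_j'$. The type depends only on $x_1,\dots,x_i$, and $0\le u\le b$. We treat the $(a+1)(b+1)$ types separately. Fix one, and let $\rho=2^u$.

\textbf{Outer weight.}
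The positions of this type meet at most $2m/\rho$ episodes of $x^{j+a}$. For $j<a$ this follows from (ii), since $\rho_{j+a}(i)\ge m\rho$. For $j=a$ there is only one episode. Apply Lemma~\ref{lem:batch} to $x^{j+a}$, which has $n/2^j$ cells, with these positions marked. Cut each batch into \emph{groups} according to the episodes of $x^{j+a-1}$. A batch lies within two blocks of that word. By \eqref{eq:two}, at most four of its groups contain a $\sigma$-surviving position.

\textbf{Middle weight.}
A group lies in one episode of a block $X$ of $2^{j+a-1}$ cells. Its members have $\rho_{j+a-1}(i)<2m\rho$, so by (i) they are among the first $2m\rho$ visits of that episode. Each member has at least $\rho$ $j$-witnesses. The interval that defines them ends at the member and is one-sided for $X$, so it contains fewer than $2m\rho$ visits to $X$. All these witnesses therefore lie among $4m\rho$ consecutive visits to $X$. By (ii), the group meets at most $8m$ episodes of $x^j$. It uses at most $n$ cells of $x^j$, namely those inside $X$. Apply a fresh copy of Lemma~\ref{lem:batch} to $x^j$ with the group marked.

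\textbf{Inner weight.}
If $j\ge1$, cut each middle batch according to the episodes of $x^{j-1}$. Again at most four parts contain a $\sigma$-surviving position. By (i), each part has fewer than $2\rho$ positions. Give each part a fresh optimal labeler for $(2^j,2\rho)$. If $j=0$, the batch lies in one cell, and the weight $1$ loses $2=2Z(1,2\rho)$.

\textbf{Putting together.}
Give each position the product of its three weights. Sum over $\sigma$-surviving positions, first within a middle batch, then within a group, and then over outer batches. The loss of the type is at most
\begin{equation}\label{eq:three}
\order(\log^6(2m))\cdot Z(n/2^j,\,2m/\rho)\cdot Z(n,\,8m)\cdot Z(2^j,\,2\rho).
\end{equation}
By \eqref{eq:sub} and Lemma~\ref{lem:prod}, the first and third values of $Z$ have product at most $4Z(n,m)$, and the second is at most $8Z(n,m)$. Summing over types proves Lemma~\ref{lem:split}.

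For Corollary~\ref{cor:ZS}, let $n_0,m_0$ be the largest powers of two with $n_0^2\le n$ and $m_0^2\le m$. By \eqref{eq:sub}, $Z(n,m)\le16Z(n_0^2,m_0^2)$. Lemmas~\ref{lem:split} and~\ref{lem:prod} bound this by $\order(\log^9(2nm))\,S(n_0^2,m_0^2)$, and $S$ is monotone. \qed

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Technical Lemmas and Nice Event Construction}

Let $G=\{0,\frac1T,\dots,1\}$. A \emph{selector} is a sequence of $\calF_{t-1}$-measurable maps $f_t:G\to\{0,1\}$. We use the selectors $\Ind{\mu\ge g}$ and $\Ind{\mu\le g}$ for $g\in G$. For each counter, we also use the selector that indicates whether Algorithm~\ref{alg:main} would choose this counter if $\mu_t=\mu$. It is well defined because the rest of the algorithm is deterministic. There are $\order(T)$ selectors.

\begin{lemma}\label{lem:proxy}
The proxies can be drawn so that the following holds with probability at least $1-\delta$. For each of these selectors $f$, each time interval $I$, each power of two $\eta\in[d_{\min}/4,2]$, and both $\nu=\mu$ and $\nu=q$,
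\begin{equation}\label{eq:conc}
\Big|\sum_{t\in I}f_t(\mu_t)(y_t-\nu_t)\Big|\le\eta\sum_{t\in I}f_t(\mu_t)+\frac{\iota}{\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Let $K_t$ be the average of
\[
\exp\Big(\sum_{\tau=s}^tf_\tau(\mu_\tau)\big(\sigma\eta(y_\tau-\mu_\tau)-\eta^2\big)\Big)
\]
over all $f$, $\eta$, $\sigma$ and $s\in[T]$, with empty sums equal to zero. Let $g(\mu,y)$ be the value of $K_t/K_{t-1}$ if $(\mu_t,y_t)=(\mu,y)$. Then $0\le g\le e^{1/4}<2$, and Hoeffding's lemma gives $\mu g(\mu,1)+(1-\mu)g(\mu,0)\le1$. With $D(\mu)=g(\mu,1)-g(\mu,0)$, it follows that $g(\mu,y)\le1+D(\mu)(y-\mu)$.

If $D(0)\le0$, take $\mu_t=0$. Otherwise, if $D(1)\ge0$, take $\mu_t=1$. Otherwise there are adjacent points of $G$ with $D(\mu)>0\ge D(\mu')$, and we randomize between them so that $\E[D(\mu_t)\mid\calF_{t-1}]=0$. In each case $\E[g(\mu_t,y)\mid\calF_{t-1}]\le1+2/T$ for both values of $y$. So $K_t(1+2/T)^{-t}$ is a supermartingale. By Ville's inequality, $\max_tK_t\le2e^2/\delta$ with probability at least $1-\delta/2$. The average has $\mathrm{poly}(T)$ terms, so each is then at most $e^\iota$. This proves \eqref{eq:conc} for $\nu=\mu$.

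With $y_\tau-q_\tau$ in place of $y_\tau-\mu_\tau$, the average is itself a supermartingale, and the same argument applies.
\end{proof}

\begin{definition}[Nice event]
Let $\calE$ be the event that all the inequalities \eqref{eq:conc} hold.
\end{definition}

\begin{lemma}\label{lem:sort}
Suppose $\calE$ holds, and let $L=24\iota$. Then $\order(\log^3T)$ classes are used. Consider a class with $N$ rounds whose first and second labels have widths $\Delta$ and $r$. Its proxies lie in one cell of width $\Delta$, and
\[
N\le\min\big\{T,\ \ L(C/\Delta+1/\Delta^2),\ \ LW/r^2\big\}.
\]
Each of its words at a level $\eps\ge r$ has at most $W$ episodes.
\end{lemma}

\begin{proof}
Let $I$ be a time interval and $p$ a number with $\sum_{t\in I}|q_t-p|\le c$. Let $r$ be any width, and let $N'$ count the $t\in I$ with $\mu_t\ge p+r$. Combining the two cases of \eqref{eq:conc} with $\eta=r/4$ gives
\[
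N'r-c\le\sum_{t\in I:\ \mu_t\ge p+r}(\mu_t-q_t)\le\frac{rN'}2+\frac{8\iota}r.
\]
Hence $N'\le2c/r+16\iota/r^2$. The same bound holds for the rounds with $\mu_t\le p-r$.

Consider a period with parameter $c$ whose rounds lie in $I$. Every full cell of width $r$ must meet $(p-r,p+r)$, so there are at most three. An input goes either to $[0,2)$ or to a child of a full cell. Thus a seventh cell of one width is never needed, and such a period cannot be followed by another.

The first sorter therefore starts no new period once $c\ge C$. It has $\order(\log T)$ periods, each using $\order(\log T)$ cells, and always $c\le2C+1$. As $\Delta\le2$, a cell of width $\Delta$ receives at most $2c/\Delta+16\iota/\Delta^2+1\le L(C/\Delta+1/\Delta^2)$ inputs in a period.

For the second sorter, every period but the last spans a change of $q_t$. So there are at most $W$ periods. In each of them, the label $(r,j)$ refers to one cell of width $r$ and is given at most $L/r^2$ times. A word of the class at a level $\eps\ge r$ thus has at most $W$ runs, and so at most $W$ episodes. Finally, there are $\order(\log T)$ labels $(r,j)$.
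\end{proof}

For a regular round $t$, let $d_t$ and $s_t$ be the width and sign of its counter. Call $t$ \emph{$\sigma$-live} if $\sigma(\mu_{t'}-\mu_t)>-3d_t$ for all later regular rounds $t'$. Define
\[
\Cost_\sigma=\sum_{t\ \sigma\text{-live}:\ s_t=\sigma}d_t\ +\sum_{\substack{\text{counters $(J,s)$ used by}\\ \text{some $\sigma$-live round}}}\frac1{|J|}.
\]

\begin{lemma}\label{lem:cost}
If $\calE$ holds, then $\Cal_1\le\order(\sqrt T)+\iota(\Cost_++\Cost_-)$.
\end{lemma}

\begin{proof}
If $z\notin[0,1]$, all the terms $y_t-z$ have the same sign, and clipping $z$ moves them toward zero without crossing it. So $\Cal_1$ is at most the sum of $|e_T|$ over counters, where $e_t$ denotes the residual after round $t$. There are $\order(\sqrt T)$ counters.

Take a counter with value $z$, width $d$ and $e_T>1$. Let $\tau$ be the last round with $e_{\tau-1}\le1$. This round uses the counter. It is not a repair: a repair would require $e_{\tau-1}<-1$, hence $z>0$, and then $e_\tau<0$.

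After round $\tau$ the residual exceeds $1$, so every later regular round $t'$ has $\mu_{t'}>z-d$. Every regular use $t$ of the counter has $\mu_t<z+2d$. Hence all its regular uses from $\tau$ on are $+$-live. By \eqref{eq:conc} with $\eta=d$,
\[
e_T\le1+\frac\iota d+\sum_{\text{uses }t\ge\tau}(\mu_t-z+d).
\]
The summand is nonpositive for repairs and for regular uses with $s_t=-$. It is at most $3d$ for regular uses with $s_t=+$. As $\iota\ge3$, the excess $e_T-1$ is at most $\iota$ times this counter's contribution to $\Cost_+$. The case $e_T<-1$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:level}
For each $\sigma$, the rounds of a class with first width $\Delta$ contribute to $\Cost_\sigma$ at most
\[
\frac2\Delta+\order(\log^3T)\sum\min\{\rho\eps,\sqrt\rho\}\,Z(\Delta/\eps,\,k).
\]
The sum is over the words of the class and the powers of two $\rho\ge1$. Here $\eps$ is the level of the word, $k$ is its number of episodes with at least $\rho$ visits, and terms with $k=0$ are omitted.
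\end{lemma}

\begin{proof}
Distinct cells in a word of level $\eps$ are at distance at least $3\eps$. So a $\sigma$-live round $t$ is $\sigma$-open in its word at every level $\eps\ge d_t$. A batch has at most $\rho$ members, and its level makes the same decision for all of them.

Charge each term $d_t$ to the batch of round $t$ at level $\eps=d_t$. This batch accepts with sign $\sigma$. Its total charge is at most
\[
\rho\eps=\max\{1,\eps\sqrt\rho\}\cdot\min\{\rho\eps,\sqrt\rho\}\le\phi^\sigma\min\{\rho\eps,\sqrt\rho\}.
\]

The two counters of width $\Delta$ contribute at most $2/\Delta$. For a counter of width $d<\Delta$, pick a $\sigma$-live round of the class that uses it, and charge $1/d$ to that round's batch at level $\eps=2d$. This batch does not accept, so $\eps\sqrt\rho>1$ and $\phi^{-\sigma}<\eps\sqrt\rho$. At most four counters charge it. Its total charge is at most
\[
8/\eps\le8\phi^\sigma\sqrt\rho=8\phi^\sigma\min\{\rho\eps,\sqrt\rho\}.
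\]

Every charged batch has a $\sigma$-open position, so Lemma~\ref{lem:batch} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Assume $\calE$ and write $R=R(T,W,C)$. There are $\order(\log^3T)$ classes, each with $\order(\log^2T)$ terms in Lemma~\ref{lem:level}. Also $1/\Delta\le2\sqrt T\le2R$. By Lemma~\ref{lem:cost}, it suffices to show that each term is $\otil(R)$. Fix a term, let $n=\Delta/\eps$, and take $N,r,L$ from Lemma~\ref{lem:sort}. Note that $k\rho\le N$.

If $\rho\eps^2\ge1$, put $H=\sqrt\rho$ and $M=k$. Otherwise put $H=1/\eps$ and $M=\lceil k\rho\eps^2\rceil$. In the second case $1/(\rho\eps^2)$ is an integer, so \eqref{eq:sub} gives $Z(n,k)\le Z(n,M)/(\rho\eps^2)$. In both cases the term is at most $HZ(n,M)$, and
\[
1/\eps\le H\le2\sqrt T,\qquad n\le\Delta H,\qquad M\le k.
\]
If $M=1$, the term is at most $2\sqrt T$. So assume $M\ge2$, which gives $MH^2\le2k\rho\le2N$. If $\eps\ge r$, then $M\le k\le W$. If $\eps<r$, then $M\le2N\eps^2\le2LW$. Thus $M\le2LW$ always.

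\textbf{Case 1: $C\Delta\le1$.} Then $N\le2L/\Delta^2$, so $n^2\le\Delta^2H^2\le4L$. By \eqref{eq:basic}, the term is at most $Hn=\order(\sqrt{LT})$.

\textbf{Case 2: $C\Delta>1$.} Then $N\le2LC/\Delta$. Put
\[
h=H/\sqrt{2L},\qquad m'=\lceil M/(2L)\rceil,\qquad n'=\lceil\Delta h/2\rceil.
\]
We have $m'\le\min\{W,M\}$, $n'-1\le\Delta h/2\le h$, and $m'h^2\le N/L\le T$. Moreover,
\[
(n'-1)m'h\le\Delta m'h^2/2\le\Delta N/(2L)\le C.
\]
So $(n',m',h)$ is feasible in \eqref{eq:R}. Since $n\le2\sqrt{2L}\,n'$ and $M\le2Lm'$, inequality \eqref{eq:sub} and Corollary~\ref{cor:ZS} give
\[
HZ(n,M)=\order\big(L^2\,hZ(n',m')\big)=\order\big(L^2\log^9T\cdot hS(n',m')\big)=\otil(R).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Apart from the calls to labelers, a round takes $\mathrm{poly}(T)$ operations. This includes evaluating the selectors, which we do by simulating the round for each $\mu\in G$. If the labelers are within a factor $\Lambda$ of optimal, the bound in Lemma~\ref{lem:batch}, and hence in Theorem~\ref{thm:upper}, grows by the factor $\Lambda$. Call $s=\log_2(nm)$ the \emph{size} of the game $(n,m)$. We need polynomial-time labelers with $\Lambda=T^{o(1)}$ for sizes $\order(\log T)$.

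Assume $T$ is large and let $s_0=\frac12\log_2\log_2T$. For $s\le s_0$, restrict the weights to powers of two in $[\frac1{n+1},n+1]$, which loses a factor of at most $2$. The game tree then has $\mathrm{poly}(T)$ nodes and is solved by backward induction. For $s>s_0$, round both parameters up to powers of four and use the construction of Lemma~\ref{lem:split}, building its labelers recursively.

We claim that the resulting labeler is within a factor $2^{g(s)}$ of optimal, where
\[
g(s)=1\quad(s\le s_0),\qquad g(s)=2s/\sqrt{s_0}-\sqrt s\quad(s>s_0).
\]
The function $g$ is nondecreasing, so it also covers the smaller budgets used inside Lemma~\ref{lem:batch}. Let $s>s_0$. The three games in \eqref{eq:three} have sizes $s_i\le s/2+5\le0.6s$, with $\sum_is_i\le s+9$. By Lemma~\ref{lem:prod} and \eqref{eq:sub}, the product of their values is at most a constant times the value of the original game. By induction, the logarithm of the factor is at most
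\[
\order(\log s)+\sum_{i}g(s_i)\le\order(\log s)+(s+9)\Big(\frac2{\sqrt{s_0}}-\frac{5}{4\sqrt s}\Big)\le g(s)-\frac{\sqrt s}4+\order(\log s)\le g(s).
\]
Thus $\Lambda=2^{\order(\log T/\sqrt{\log\log T})}=T^{o(1)}$. A request is passed to at most three smaller labelers, and the recursion has depth $\order(\log\log T)$. Each call needs only polynomial bookkeeping. \qed

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:anti}
Suppose $q_t=u\in[\frac12,\frac34]$ on a window of $\ell$ rounds. Let $I\subseteq[0,1]$, and suppose the expected number of these rounds with $p_t\in I$ is at least $\ell/2$. Then the sum $M=\sum_t\Ind{p_t\in I}(y_t-u)$ over the window has $\E|M|\ge\sqrt\ell/36$.
\end{lemma}

\begin{proof}
The summands are martingale differences, so $\E M^2\ge3\ell/32$. The Azuma--Hoeffding inequality gives $\Pr(|M|>a)\le2e^{-2a^2/\ell}$, and integrating yields $\E M^4\le\ell^2$. By H\"older's inequality, $\E|M|\ge(\E M^2)^{3/2}/(\E M^4)^{1/2}\ge(3/32)^{3/2}\sqrt\ell\ge\sqrt\ell/36$.
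\end{proof}

\begin{lemma}[Folklore]\label{lem:iid}
If $q_t=\frac12$ for all $t$, then $\E[\Cal_1]\ge\sqrt T/72$.
\end{lemma}

\begin{proof}
We have $\Cal_1\ge\sum_t\mathrm{sign}(\frac12-p_t)(y_t-p_t)$, and the right side has mean $\E\sum_t|p_t-\frac12|$. Also $\Cal_1\ge|\sum_t(y_t-\frac12)|-\sum_t|p_t-\frac12|$. Add the two bounds, take expectations, and apply Lemma~\ref{lem:anti} with $I=[0,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix the forecaster and a maximizer $(n,m,h)$ in \eqref{eq:R}. If $S(n,m)=1$ or $h<1000$, then $R=\order(\sqrt T)$, since $h\le\sqrt T$ and $S(n,m)\le n\le h+1$. Lemma~\ref{lem:iid} covers these cases. Otherwise set
\[
\ell=\lfloor h^2/6\rfloor\ge h^2/9,\qquad w=\frac1{72\sqrt\ell}\le\frac1{24h},\qquad\theta=\frac{\sqrt\ell}{288}\ge1.
\]
For $x\in[n]$, let $u_x=\frac12+2w(x-1)\in[\frac12,\frac7{12}]$. Split $[0,1]$ into
\[
A_x=[0,u_x-w),\qquad I_x=[u_x-w,u_x+w),\qquad B_x=[u_x+w,1].
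\]
Let $e_t(p)=\sum_{\tau\le t:\,p_\tau=p}(y_\tau-p)$. For an interval $A$, define
\[
P_t(A)=\E\sum_{p\in A}\max\{e_t(p),0\},\qquad Q_t(A)=\E\sum_{p\in A}\max\{-e_t(p),0\}.
\]
These numbers are determined by $q_1,\dots,q_t$, and they change by at most $1$ per round. Conditioning on $\calF_{t-1}$ and $p_t$ and applying Jensen's inequality gives
\begin{equation}\label{eq:mono}
P_t(A)\ge P_{t-1}(A)\ \text{ if }q_t\ge\sup A,\qquad Q_t(A)\ge Q_{t-1}(A)\ \text{ if }q_t\le\inf A.
\end{equation}

\textbf{A labeler.}
On the $i$-th request $x=x_i$, let $k^\sigma$ count the earlier positions that have sign $\sigma$ and $\sigma$-survive in $x_1,\dots,x_i$. Run a \emph{stage}: append rounds with mean $u_x$, possibly none, until
\begin{equation}\label{eq:stop}
P_t(A_x\cup I_x)\ge(k^++1)\theta\qquad\text{or}\qquad Q_t(I_x\cup B_x)\ge(k^-+1)\theta.
\end{equation}
Answer $+$ if the first inequality holds, and $-$ otherwise.

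From the start of the stage, and for as long as the mean remains $u_x$,
\begin{equation}\label{eq:inv}
P_t(A_x)\ge k^+\theta,\qquad Q_t(B_x)\ge k^-\theta.
\end{equation}
To see this, suppose $k^+\ge1$ and consider the latest plus counted by $k^+$, at a cell $x'<x$. All requests since then exceed $x'$. So an earlier plus survived at that time if and only if it survives now, and that stage ended with $P(A_{x'}\cup I_{x'})\ge k^+\theta$. By \eqref{eq:mono} this inequality has persisted, and $A_{x'}\cup I_{x'}\subseteq A_x$. The argument for $Q$ is symmetric.

\textbf{The stages take at most $5\ell m$ rounds.}
Fix any word of length at most $m$. The following argument also applies if the last stage is cut off at round $T$.

While \eqref{eq:stop} fails, \eqref{eq:inv} gives $P_t(I_x)+Q_t(I_x)<2\theta$. Take a window of $\ell$ consecutive rounds in a stage, ending before its last round. Applying this bound at both ends of the window gives
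\[
\E\Big|\sum_{t\in\text{window}}\Ind{p_t\in I_x}(y_t-p_t)\Big|<4\theta=\frac{\sqrt\ell}{72}.
\]
If the window had at least $\ell/2$ forecasts in $I_x$ in expectation, Lemma~\ref{lem:anti} would make the left side at least $\sqrt\ell/36-w\ell=\sqrt\ell/72$. So it has at least $\ell/2$ forecasts outside $I_x$ in expectation. A stage of $\tau$ rounds contains at least $\tau/\ell-1$ disjoint windows of this kind. If $N_{\rm out}$ is its expected number of forecasts outside $I_x$, then
\begin{equation}\label{eq:len}
\tau\le\ell+2N_{\rm out}.
\end{equation}

Let $\Gamma_t=P_t([0,1])+Q_t([0,1])$ be the expected error after round $t$. Then
\[
\Gamma_t=\big[2P_t(A_x)+P_t(I_x)\big]+\big[2Q_t(B_x)+Q_t(I_x)\big]-\E\Big[\sum_{p\in A_x}e_t(p)-\sum_{p\in B_x}e_t(p)\Big].
\]
Consider a nonempty stage. By \eqref{eq:inv}, the first bracket is at least $2k^+\theta$ at the start. It is at most $2((k^++1)\theta+1)$ at the end, because \eqref{eq:stop} failed one round earlier. So it grows by at most $4\theta$, and the same holds for the second bracket. The last expectation grows by at least $wN_{\rm out}$. Hence $\Gamma$ grows by at most $8\theta-wN_{\rm out}$ during the stage.

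Since $\Gamma_0=0$ and $\Gamma_t\ge0$, the values $N_{\rm out}$ sum to at most $8\theta m/w=2\ell m$. By \eqref{eq:len}, the stages take at most $5\ell m<mh^2\le T$ rounds. In particular no stage is cut off, and the labeler is defined on every word of length at most $m$.

\textbf{The hard sequence.}
By the definition of $S$, some word makes this labeler lose at least $S(n,m)$. Let $x$ be its last letter. Let $q$ consist of the stages of this word, followed by the mean $u_x$ up to round $T$. Then $W(q)\le m\le W$ and
\[
C(q)\le\sum_t|q_t-u_x|\le5\ell m\cdot2w(n-1)\le(n-1)mh\le C.
\]
The last request has $k^++k^-\ge S(n,m)-1\ge S(n,m)/2$. By \eqref{eq:inv} at time $T$,
\[
\E[\Cal_1]\ge\theta S(n,m)/2=\Omega\big(hS(n,m)\big).
\]
This completes the proof. \qed

\section{Omitted Proofs in Section~\ref{sec:rate}}\label{app:rate}

\subsection{Proof of Theorem~\ref{thm:rate}}

For $X\ge1$, let $F(X)=\max\{Z(n,m)/\sqrt m:\ n^2m\le X\}$, and put $f(u)=\log F(e^u)$. The function $f$ is nondecreasing, satisfies $0\le f(u)\le u/2$ by \eqref{eq:basic}, and is superadditive by Lemma~\ref{lem:prod}. By Fekete's lemma, $f(u)/u$ converges to its supremum. Call this limit $\gamma-\frac12$, so that $\gamma\in[\frac12,1]$.

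\textbf{Upper bound.}
Since $F(X)\le X^{\gamma-1/2}$, we have $S(n,m)\le2Z(n,m)\le2n^{2\gamma-1}m^\gamma$. A feasible triple with $n=1$ has value at most $\sqrt T$. For $n\ge2$ we have $nmh\le2C$, and so
\[
hS(n,m)\le2(mh^2)^{1-\gamma}(nmh)^{2\gamma-1}\le4T^{1-\gamma}C^{2\gamma-1}.
\]

\textbf{Lower bound.}
Suppose $n^2m\le X^2$, and choose $n_0,m_0$ as in the proof of Corollary~\ref{cor:ZS}. Then $n_0^2m_0\le X$ and $\sqrt m\ge m_0$. Lemma~\ref{lem:split} therefore gives $F(X^2)=\order(\log^8(2X)F(X)^2)$, that is, $f(2u)\le2f(u)+\order(\log(2+u))$. Iterating,
\[
(\gamma-\tfrac12)u=\lim_{k\to\infty}2^{-k}f(2^ku)\le f(u)+\sum_{k\ge0}2^{-k}\order\big(\log(2+2^ku)\big)=f(u)+\order(\log(2+u)).
\]
Thus $F(X)$ is at least $X^{\gamma-1/2}$ up to a polylogarithmic factor.

If $C<\sqrt T$, the claim follows from $R\ge\sqrt T$. Otherwise let $X=C^2/T\in[1,T]$, let $(n,m)$ attain $F(X)$, and put $h=\sqrt{T/m}$. Then $m\le T$, $n\le h$ and $nmh\le\sqrt{XT}=C$, so the triple is feasible. By Corollary~\ref{cor:ZS}, its value is at least $hZ(n,m)=\sqrt T\,F(X)$ up to logarithmic factors. Since $\sqrt T\,X^{\gamma-1/2}=T^{1-\gamma}C^{2\gamma-1}$, the proof is complete. \qed

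\subsection{Proof of Corollary~\ref{cor:strict}}

Assume $T$ is large. The hypothesis gives $X:=C^2/T\ge T^{5\eta}$ and $W\ge T^{2\eta}$. We improve each term of $U$ by a power of $T$.

By the upper bound in the previous proof,
\[
R(T,W,C)=\order\big(\sqrt T\,X^{\gamma-1/2}\big)=\order\big((TC)^{1/3}X^{\gamma-2/3}\big),
\]
and $\gamma<2/3$. This handles the first term.

For the second, choose $a\in(0,2\eta]$ with $b(a)<a$, and then $c>0$ with $b(a)<a-2c$. For large $T$ we have $S(T,\lfloor T^a\rfloor)\le T^{a-2c}$. A feasible triple has $n\le T$ and $m\le W$, so \eqref{eq:sub} gives $S(n,m)=\order(WT^{-2c})$. Also $S(n,m)\le m$. Taking the geometric mean of the two bounds and using $h\le\sqrt{T/m}$ yields $hS(n,m)=\order(T^{-c}\sqrt{WT})$. \qed

\end{document}
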